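# Direct Exchange of Proposals: Bounds Independent of the Number of Linking Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Two piece-wise linear submodels share $n$ linking variables. One is given by a list of at most $M$ affine pieces and the other by a list of at most $M$ points with costs. They coordinate by exchanging these proposals. Suppose that the optimal mixtures are unique and use at most $s$ proposals from each list.

We give a randomized exchange which finds the exact optimum after an expected $O(s^2\log M)$ proposals, whatever $n$ and the numerical data may be. Its local computations are exponential in $s$. For $s\ge3$, $M\ge s^5$ and large $n$, this order cannot be improved by any scheme which sends unmixed proposals and a number of further bits independent of $n$.

The same methods apply to matrix games of order $M$ whose optimal strategies involve at most $s$ rows and $s$ columns in all. An expected $O(Ms^2\log M)$ entries suffice to solve such a game, and $\Omega(Ms^2)$ are necessary in the worst case when $s\ge6$ and $M\ge s^4$.

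## 1. Introduction

In the decomposition principle of Dantzig and Wolfe (Dantzig61a), a master problem collects proposals from subproblems and mixes them. Nurminski (Nurminski82a) studied a variant for two submodels in which one of them acts as the master, so that proposals pass directly between the two. He pointed out that the conventional scheme needs at least of the order of $n$ cycles, where $n$ is the number of linking variables. His own algorithm stopped after 9 cycles on a model with 42 linking variables. With the roles of the submodels reversed, it had not finished after 50.

This suggests a question. A direct exchange can stop early only if a few proposals, say $s$, describe the optimum. If they do, can the submodels always find them by exchanging few proposals, however large $n$ is? How many are needed?

We show that Nurminski's algorithm may take about $n/2$ cycles even when $s=1$. If both submodels choose their proposals suitably and the optimal mixtures are unique, the worst-case answer is of order $s^2\log M$, where $M$ bounds the lengths of the two lists. Theorem 1 gives the upper bound, and Theorem 4 gives the lower bound for $s\ge3$, $M\ge s^5$ and large $n$. The square is the price of sending unmixed proposals: mixtures reduce it to $s$, with a logarithmic dependence on conditioning (Theorem 3).

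These results concern communication only. The submodels enumerate subsets of their lists. When the lists are generated by large linear programs, $\log M$ may itself exceed $n$, so we do not claim to explain the experiments just mentioned.

Exact methods based on sampling constraints (Clarkson95a) and their distributed versions (Assadi19a, Vempala20a) have bounds polynomial in $n$. The method of (Grigoriadis95a) is independent of $n$, but it is approximate and uses of the order of $\varepsilon^{-2}\log M$ proposals for accuracy $\varepsilon$.

The closest work concerns the number of entries needed to solve a matrix game. For $s=1$ this is the search for a strict saddle point (Bienstock91a, Dallant24a). For general $s$, the best bounds known to us are those of (Maiti23a): $O(Ms^5)$ up to logarithmic factors, and $\Omega(Ms)$. Theorems 2 and 5 improve both and determine the exponent of $s$.

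Comparing subsets of the lists through the values of small subgames is an idea of (Maiti23a). Our halving argument is related to the classical one for two families of certificates (Aho83a). The lower bounds borrow the idea of hidden pointers from (Goos15a) and (Aaronson16a).

We use the following notation. The inner product of $x$ and $y$ is $xy$, and $[m]=\{1,\dots,m\}$. *Weights on* a set are nonnegative numbers which sum to 1 and vanish outside it. A *line* of a matrix is a row or a column. An inequality between a vector and a number is understood componentwise.

## 2. Formulation of the problem

Consider the problem

$$v^*=\min_{x\in\mathbb R^n}\{f_A(x)+f_B(x)\}, \tag{1}$$

where $f_A$ and the conjugate of the closed convex function $f_B$ are piece-wise linear:

$$f_A(x)=\max_{i\in[M]}\{a^ix+b_i\},\qquad f_B^*(p)=\max_{j\in[N]}\{px^j-c_j\},\qquad M,N\ge2.$$

Thus $f_B(x)$ is the least cost $\sum_j\lambda_jc_j$ of representing $x$ as a mixture $\sum_j\lambda_jx^j$. The pairs $(a^i,b_i)$ are the *proposals* of submodel A and the pairs $(x^j,c_j)$ are those of B. Initially each submodel knows only $M$, $N$ and its own list.

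Put

$$G_{ij}=a^ix^j+b_i+c_j .$$

If only the proposals in nonempty sets $R\subset[M]$ and $C\subset[N]$ are kept, the optimal value becomes

$$v(R,C)=\min_{\lambda\text{ on }C}\ \max_{i\in R}\,(G\lambda)_i=\max_{\mu\text{ on }R}\ \min_{j\in C}\,(\mu G)_j, \tag{2}$$

where $\lambda$ and $\mu$ are weights. This value is nondecreasing in $R$ and nonincreasing in $C$, and $v^*=v([M],[N])$. When a proposal is sent, its recipient can compute the corresponding line of $G$.

**Definition.** A proposal is *essential* if some optimal $\mu$ or $\lambda$ of the full problem gives it positive weight. The index sets of essential proposals are $S^*\subset[M]$ and $T^*\subset[N]$, and $s=\max\{|S^*|,|T^*|\}$. The problem is *regular* if the optimal $\mu$ and $\lambda$ are unique.

We shall use strict complementarity (Goldman56a): there are optimal weights $\mu^*,\lambda^*$ with supports exactly $S^*,T^*$ such that

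$$(G\lambda^*)_i<v^*\quad(i\notin S^*),\qquad (\mu^*G)_j>v^*\quad(j\notin T^*). \tag{3}$$

The algorithm of (Nurminski82a) solves (2) with $C=[N]$ and adds to $R$ a piece of $f_A$ which is active at the resulting point. In a regular problem it cannot stop before $R\supset S^*$, but it may stop much later.

For example, take $M=N=n$, let $x^j$ be the unit vectors, let $b_i=c_j=0$, and choose the $a^i$ so that

$$G_{ij}=1/i\quad(i>j),\qquad G_{ii}=0,\qquad G_{ij}=-1/j\quad(i<j).$$

Off the diagonal, row $n$ is positive and column $n$ is negative, so the problem is regular with $s=1$. Let $r\le n-2$ be the largest index in $R$. Row $r$ has its unique minimum $-1/(r+1)$ in column $r+1$, and all rows of $R$ have this entry there. Hence the next point is $x^{r+1}$, where the only active piece is $r+2$.

Started at $x^1$, the algorithm therefore generates the pieces $2,4,6,\dots$ and takes about $n/2$ cycles. Since $G$ is skew-symmetric, the same happens if A is kept whole and the proposals of B are generated.

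## 3. Conceptual framework of the algorithm

Let $R$ and $C$ index the proposals sent so far, and let $\sigma$ be a trial value of $s$. For any set $S$ of its own proposals A can compute $v(S,C)$, and for any set $T$ of its own proposals B can compute $v(R,T)$. Call a pair of nonempty sets $(S,T)$ *live* if

$$|S|\le\sigma,\qquad |T|\le\sigma,\qquad v(S,C)>v(R,T).$$

The algorithm removes live pairs by exchanging random ones.

```
BEGIN EXCHANGE ALGORITHM
Each submodel sends one proposal; these form R and C. Let σ = 1.
While (NOT SOLUTION)
    While (THERE IS A LIVE PAIR)
        BEGIN INNER LOOP
        Draw a live pair (S', T') uniformly at random.
        A sends the proposals in S' and B sends those in T'.
        Add S' to R and T' to C.
        END INNER LOOP
    Compute, by a fixed rule, optimal weights μ, λ for v(R,C).
    A checks Gλ ≤ v(R,C) and B checks μG ≥ v(R,C).
    If both checks succeed, μ and λ are a SOLUTION; otherwise double σ.
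END EXCHANGE ALGORITHM
```

One pass through the inner loop is a *cycle*.

The random pair can be drawn with little communication. Submodel A orders its sets $S_1,S_2,\dots$ by decreasing value of $\alpha_r=v(S_r,C)$ and announces $\alpha_1,\alpha_2,\alpha_4,\alpha_8,\dots$. These are at most $\sigma\log_2M+1$ numbers. Let $\underline r$ be the largest power of 2 not exceeding $r$. Submodel B draws $(r,T)$ uniformly among the pairs with $\alpha_{\underline r}>v(R,T)$, and announces $r$ and $v(R,T)$. The draw is accepted if $\alpha_r>v(R,T)$, and is repeated otherwise.

If $T$ belongs to $\rho$ live pairs, every $r\le\rho$ is eligible with $T$, and every eligible $r$ is less than $2\rho$. So B can tell whether a live pair exists, the accepted pair is uniform, and the expected number of trials is at most 2.

The analysis rests on two facts.

**Lemma 1.** *Let $X$ be a nonempty finite set with a relation "survives" such that no two elements, equal or distinct, survive each other. Repeatedly draw a uniform element of the current set and delete all elements which do not survive it, and possibly others. The expected number of draws until the set is empty is at most $\log_2|X|+2$.*

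*Proof.* At most half of the ordered pairs of the current set are in the relation. Hence a draw leaves on average at most half of the elements. The set is nonempty after $k$ draws with probability at most $\min\{1,2^{-k}|X|\}$. Sum this over $k\ge0$. ∎

**Lemma 2.** *If the problem is regular, $\sigma\ge s$ and no pair is live, then both checks succeed.*

*Proof.* First note that $\lambda^*$ is the only weight vector satisfying

$$(G\lambda)_i\le v^*\qquad(i\in S^*). \tag{4}$$

Indeed, if $\lambda$ satisfies (4), then by (3) the vector $(1-\varepsilon)\lambda^*+\varepsilon\lambda$ is optimal for small $\varepsilon>0$. Regularity gives $\lambda=\lambda^*$.

The weights $\mu^*,\lambda^*$ show that $v(S^*,C)\ge v^*\ge v(R,T^*)$. Since $(S^*,T^*)$ is not live, these are equalities. Thus some $\lambda$ on $C$ satisfies (4), and so $C\supset T^*$. Symmetrically $R\supset S^*$.

It follows that $v(R,C)=v^*$. Every optimal $\lambda$ of the restricted problem satisfies (4) and therefore equals $\lambda^*$. The same holds for $\mu$. ∎

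**Theorem 1.** *For a regular problem the algorithm finds the exact solution of (1), without knowing $s$. In expectation it makes $O(s\log MN)$ cycles and sends $O(s^2\log MN)$ proposals and $O(s^2\log^2MN)$ other numbers. The constants are absolute.*

*Proof.* Fix $\sigma$. There are at most $(MN)^\sigma$ live pairs, and by monotonicity of $v$ no pair becomes live again. If $(S,T)$ is still live after $(S',T')$ has been exchanged, then for the enlarged $R$ and $C$

$$v(S,T')\ge v(S,C)>v(R,T)\ge v(S',T).$$

Say that $(S,T)$ survives $(S',T')$ if $v(S,T')>v(S',T)$. Interchanging the two pairs reverses this strict inequality, so Lemma 1 applies. The expected number of cycles for this $\sigma$ is at most $\sigma\log_2MN+2$. Each cycle sends at most $2\sigma$ proposals and an expected $O(\sigma\log M)$ numbers.

Weights which pass both checks are optimal. By Lemma 2 the last value of $\sigma$ is less than $2s$. Summation over $\sigma=1,2,4,\dots$ completes the proof. ∎

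## 4. Degenerate case and mixed proposals

Lemma 1 has two further applications. In this section we allow the recipient of a message to report the whole line of $G$, or combination of lines, which it computes.

The first application removes regularity.

**Theorem 2.** *There is a randomized algorithm which, for any real $M\times N$ matrix $G$ and without knowing $s$, finds all optimal weights by reading an expected $O(s^2\log MN)$ lines. Hence it reads an expected $O((M+N)s^2\log MN)$ entries.*

*Proof.* Consider pairs of nonempty sets of size at most $\sigma$. Say that $(S,T)$ survives $(S',T')$ if the pairs are different and there are a number $t$ and weights $\mu,\lambda$, with supports exactly $S,T$, such that

$$\begin{aligned}(\mu G)_j&\ge t\quad\text{for }j\in T',\text{ strictly if }j\notin T,\\ (G\lambda)_i&\le t\quad\text{for }i\in S',\text{ strictly if }i\notin S.\end{aligned} \tag{5}$$

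This depends only on the lines in $S'$ and $T'$. Suppose that two pairs survive each other, with witnesses $(t,\mu,\lambda)$ and $(t',\mu',\lambda')$. Then

$$t\le\mu G\lambda'\le t'\le\mu'G\lambda\le t.$$

Equality in the four places gives $T'\subset T$, $S\subset S'$, $T\subset T'$ and $S'\subset S$, a contradiction.

Run the process of Lemma 1, reading the lines of each pair drawn. Also test whether the drawn pair has a witness for which (5) holds in all rows and columns. Its own lines suffice for this test. By (3) and complementary slackness, the test succeeds exactly for $(S^*,T^*)$. In that event the lines read describe both optimal sets, namely the $\lambda$ on $T^*$ with $G\lambda\le t$ and the $\mu$ on $S^*$ with $\mu G\ge t$.

If no pairs remain, double $\sigma$ and start again. By (3) the pair $(S^*,T^*)$ survives every other pair, so it is eventually drawn once $\sigma\ge s$. The count is the same as in Theorem 1. ∎

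The second application concerns *mixtures* of proposals. The mixture $(\sum\lambda_jx^j,\sum\lambda_jc_j)$ has as many components as one proposal, and from it A can compute $G\lambda$. In the same way B can compute $\mu G$.

**Theorem 3.** *Let the problem be regular with $|G_{ij}|\le1$. Suppose that all positive components of $\mu^*,\lambda^*$ and all slacks in (3) are at least $\gamma\in(0,1]$, and that $s$ and $\gamma$ are known. Then an expected $O(s\log(MN/\gamma))$ mixtures, followed by at most $2s$ proposals, suffice to solve (1) exactly.*

*Proof.* Let $\varepsilon=\gamma^2/5$. For each support of size at most $s$, take an $\varepsilon$-net in the $\ell_1$ norm of the weights which have this support and whose positive components are at least $\gamma$. It can be chosen with at most $(3/\varepsilon)^s$ elements. A *guess* is a pair $(\mu,\lambda)$ from these nets, so there are at most $(9MN/\varepsilon^2)^s$ guesses.

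A guess $(\mu,\lambda)$ with supports $S,T$ *passes the test* $(\mu',\lambda')$ if

$$\mu G\lambda'-\mu'G\lambda\ \ge\ \gamma\Big(\sum_{i\notin S}\mu'_i+\sum_{j\notin T}\lambda'_j\Big)-2\varepsilon. \tag{6}$$

Two mixtures suffice to apply one test to all guesses. The guess approximating $(\mu^*,\lambda^*)$ on the supports $S^*,T^*$ passes every test.

If two guesses pass each other as tests, addition of the two inequalities (6) cancels the left sides. As $4\varepsilon<\gamma^2$, their supports must coincide.

Apply Lemma 1 to the set of *pairs of guesses with different supports*. One such pair survives another if both members of the first pass both members of the second. Mutual survival would force all four guesses to have the same supports, which is impossible.

After an expected $O(s\log(MN/\gamma))$ draws, all guesses which have passed every test therefore have the same supports. These are $S^*,T^*$. The submodels exchange these proposals, and by (4) and its counterpart for $\mu$ the restricted problem gives $\mu^*,\lambda^*$. ∎

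## 5. Examples

We construct two families of problems which show that the factor $s^2$ in Theorems 1 and 2 is necessary.

In both families there are about $s/2$ groups of proposals. Every group but one has a hidden defect, and solving the problem reveals the exceptional group. The difficulty is that in a regular problem the optimal weights must single out all the defects. The entries which do this have to be as hard to find as the exceptional group itself.

All random choices below are uniform and independent. Regularity will be checked as follows.

**Lemma 3.** *Let $\mu,\lambda$ be nonzero nonnegative vectors with supports $S,T$. Suppose that $G\lambda\le-1$ with equality exactly on $S$, that $\mu G\ge-1$ with equality exactly on $T$, and that the submatrix $G_{ST}$ is square and nonsingular. Then the problem is regular, with $S^*=S$ and $T^*=T$.*

*Proof.* We have $\sum\mu_i=-\mu G\lambda=\sum\lambda_j$, so the normalized vectors are optimal. By complementary slackness any optimal $\lambda'$ vanishes outside $T$ and satisfies $(G\lambda')_i=v^*$ for $i\in S$. This determines $\lambda'$. The argument for $\mu$ is the same. ∎

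### 5.1. Number of proposals

Fix $m\ge2$ and $h\ge1$, and put $\delta=1/(2m^2)$ and $\eta=\delta/m$. There are $m$ groups $g\in[m]$, each consisting of $m$ *cells* $(g,t)$, $t\in[m]$.

In every cell, choose a random *preferred bit* for each binary word of length less than $h$. For distinct words $P,Q$ of length $h$, write $P\succ Q$ if $P$ continues their longest common prefix with its preferred bit. The word which follows the preferred bits throughout is the *top* word of the cell.

For each word $Q$ of length $h$, the cell $(g,t)$ has one column and one *main row*, both with the index $(g,t,Q)$. Each column $j$ also has *pointer rows* $(j,w)$, $w\in[m^2h]$, which belong to the group of $j$. The number of rows, and hence of columns, is at most

$$m^22^h(1+m^2h)\le m^44^h. \tag{7}$$

Choose a random $z_g\in[m]$ in each group, and let $j_g$ be the top column of the cell $(g,z_g)$. An auxiliary matrix $G'$ has entries 0 between different groups and $-1$ within a group, with three exceptions:

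- The entry in main row $(g,t,P)$ and column $(g,t,Q)$ is 1 if $P\succ Q$.
- The entry in main row $j$ and column $j$ is 0, unless $j$ is one of the $j_g$.
- The entry in pointer row $(j,w)$ and column $j$ is $-1-\eta$.

Now choose at random $g^*\in[m]$ and $w_g\in[m^2h]$. Call the pointer rows $(j_g,w_g)$ with $g\ne g^*$ *selected*. The matrix $G$ differs from $G'$ only in column $j_{g^*}$. There the entry in main row $j_{g^*}$ becomes 0, and the entries in the selected rows become $\delta$.

**Lemma 4.** *Every such $G$ is regular with $s=2m-1$. A randomized algorithm which reads at most $k$ lines and finds $T^*$ with probability at least $2/3$ for every such $G$ must have $k\ge m^2h/54$.*

*Proof.* We first verify Lemma 3. Let $\lambda$ equal $1/(m-1)$ on the $m$ top columns of group $g^*$. On each column $j_g$ with $g\ne g^*$ let it equal

$$\bar\lambda=\frac{1+\delta/(m-1)}{1+\eta}>1,$$

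and let it vanish elsewhere.

In group $g^*$, the vector $G\lambda$ equals $-1$ on the top main rows and is at most $-m/(m-1)$ on the other rows. In any other group it equals $-(1+\eta)\bar\lambda+\delta/(m-1)=-1$ on the selected row and is at most $-\bar\lambda$ on the other rows.

Put

$$\theta=\frac{\delta(m-1)}{1+\eta},\qquad \pi=\frac{1+\theta}{m-1},\qquad\text{so that}\quad \pi>\frac1m>2\theta .$$

Let $\mu$ equal $1/(1+\eta)$ on the selected rows, $\pi-\theta$ on main row $j_{g^*}$, and $\pi$ on the other top main rows of group $g^*$. Let it vanish elsewhere.

On each top column of group $g^*$ we get $\mu G=-(m-1)\pi+\theta=-1$. On the other columns of that group we get $-1+\pi$ or $-1+\pi-2\theta$. In a group $g\ne g^*$ we get $-1$ on $j_g$ and $-1/(1+\eta)$ elsewhere.

The submatrix on the supports is block triangular. One diagonal block, of order $m\ge2$, has 0 on its diagonal and $-1$ elsewhere. The other is $-(1+\eta)$ times the identity. Both are nonsingular, so Lemma 3 applies. In particular $T^*$ determines $g^*$.

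For the lower bound we may fix the coins of the algorithm so that it names $g^*$ with probability at least $2/3$ over the random $G$. Run it on $G'$, for at most $k$ readings.

The pointer rows of $G'$ are known in advance. When the algorithm reads a main row or column $(g,t,Q)$, tell it the preferred bits of all proper prefixes of $Q$. If $Q$ is the top word, say that the cell is *opened*, and also tell it whether $t=z_g$. This information determines the line.

For each cell let $d$ be the number of proper prefixes of its top word whose preferred bits have been told. A reading increases $d$ only if $Q$ extends the first such prefix whose bit is untold. The bits at and below that prefix are still uniform and independent, so the expected increase is at most $1+\frac12+\frac14+\dots=2$. An opened cell has $d=h$. Hence the number $Y$ of opened cells satisfies $\mathbb EY\le2k/h$.

Call group $g$ *solved* if the cell $(g,z_g)$ is opened. Each of the first $\lfloor m/2\rfloor$ openings in a group solves it with conditional probability at most $2/m$. At most $2Y/m$ groups have more openings than that. The expected number of solved groups is thus at most

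$$4\,\mathbb EY/m\le 8k/(mh).$$

The run on $G'$ is independent of $g^*$ and the $w_g$. It therefore solves $g^*$ with probability at most $8k/(m^2h)$, reads a selected row with probability at most $k/(m^2h)$, and names $g^*$ with probability at most $1/m$. Outside the first two events the runs on $G$ and $G'$ coincide. Consequently

$$\frac23\le\frac1m+\frac{9k}{m^2h},$$

which gives $k\ge m^2h/54$. ∎

The submodels know their vectors, and not merely some lines of $G$, so one more step is needed.

Following (Kane19a), let an *exchange scheme* be any randomized protocol in which each message is either a bit or one of the sender's proposals with its index. A last message names $S^*$ and $T^*$. The *record* of a run consists of the senders, bits, indices and answer, and the record so far determines who speaks next. Local computations are unrestricted.

The next lemma uses the indexing construction of communication complexity (Raz99a).

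**Lemma 5.** *Let $\mathcal G$ be a finite set of $M\times N$ matrices. Suppose that for every $n$ some exchange scheme with at most $k$ proposals and $b$ bits answers correctly, with probability at least $2/3$, on every problem with $n$ linking variables whose matrix is in $\mathcal G$. Then some randomized algorithm reading at most $k$ lines has the same guarantee on $\mathcal G$.*

*Proof.* Let $\Gamma$ be the set of entries occurring in $\mathcal G$. Take $n=MNK$ and give each pair $(i,j)$ its own section of $K$ coordinates, in which only $a^i$ and $x^j$ may be nonzero. In this section let $x^j$ be the unit vector at a random position $\ell\in[K]$. Let $a^i$ be a random table $u\in\Gamma^K$ conditioned on $u_\ell=G_{ij}$. With $b_i=c_j=0$ this problem has the matrix $G$.

Relative to the uniform law, the law of $(u,\ell)$ has density $1+\xi_\ell$, where $\xi_\ell=|\Gamma|\,\mathbf 1[u_\ell=G_{ij}]-1$. Under the uniform law the $\xi_\ell$ are independent, with mean 0 and variance less than $|\Gamma|$. So for functions $\varphi,\psi$ with values in $[0,1]$,

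$$\big|\mathbb E\,\varphi(u)\psi(\ell)\xi_\ell\big|\le\mathbb E\Big|\frac1K\sum_{\ell}\psi(\ell)\xi_\ell\Big|\le\sqrt{|\Gamma|/K}. \tag{8}$$

Let $P_K(\tau\mid G)$ be the probability that the record begins with $\tau$. Let $L(\tau)$ be the set of pairs $(i,j)$ lying in the lines of the proposals sent in $\tau$ before its last message.

Fix the coins and the sections in $L(\tau)$. The contents of those proposals are then fixed. The event that the record begins with $\tau$ is therefore the intersection of an event on the data of A and an event on the data of B.

By (8), replacing the laws of the remaining sections by the uniform law, one at a time, changes the probability by at most $MN\sqrt{|\Gamma|/K}$. The resulting probability depends only on the entries of $G$ in $L(\tau)$.

There are finitely many pairs $(\tau,G)$, so along some sequence $K\to\infty$ all $P_K(\tau\mid G)$ converge. The limit $P(\tau\mid G)$ depends only on the entries in $L(\tau)$.

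The required algorithm generates a record message by message. It extends $\tau$ to $\tau'$ with probability $P(\tau'\mid G)/P(\tau\mid G)$ and reads a line whenever its index appears. These probabilities depend only on lines already read, and the probability of a correct answer passes to the limit. ∎

**Theorem 4.** *Let $s\ge3$ and $M\ge s^5$. There is a finite family of regular matrices, with at most $M$ proposals and at most $s$ essential proposals on each side, having the following property. For every $b$ there is an $n$ such that any exchange scheme which sends at most $k$ proposals and $b$ bits, and answers correctly with probability at least $2/3$ on all problems with $n$ linking variables and a matrix in this family, has*

$$k\ge\frac{s^2\log_2M}{2160}.$$

*Proof.* Take $m=\lfloor(s+1)/2\rfloor$ and $h=\lfloor\log_4(M/m^4)\rfloor$. Then $s/2\le m\le2s/3$, so $M/m^4\ge4M^{1/5}$. Hence $h\ge1$ and $h\ge\frac1{10}\log_2M$. By (7) the matrices of Lemma 4 have the stated size. If the assertion failed for every $n$, Lemma 5 would contradict Lemma 4. ∎

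On a finite family of matrices, the numbers announced by the algorithm of Section 3 take finitely many values, independently of $n$. Stopped at a suitable constant multiple of its expected cost, that algorithm is thus one of the schemes covered by Theorem 4. Its number of proposals is optimal up to an absolute factor in this range.

### 5.2. Number of entries

In the previous example the main rows are short, in the sense that each has unknown entries in only one cell. To make single entries expensive we let all groups share one large set of rows.

**Theorem 5.** *Let $s\ge6$ and $M\ge s^4$. Suppose that a randomized algorithm reads at most $k$ entries and finds the optimal weights, with probability at least $2/3$, for every regular matrix with at most $M$ proposals and at most $s$ essential proposals on each side. Then $k\ge Ms^2/2600$.*

*Proof.* Put $m=\lfloor s/2\rfloor\ge3$, $K=\lfloor M/3\rfloor\ge m^4$ and $\eta=1/m^2$.

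Each group $g\in[m]$ has columns $(g,t)$ for $t\in[m]$, one *plain row*, and pointer rows $(g,t,w)$ for $t\in[m]$, $w\in[m^2]$. An additional group 0 has $K$ rows and $K$ columns. There are at most $3K\le M$ rows and at most that many columns.

Choose at random $z_g\in[m]$ for each $g\in[m]$, and a row $r(g,t)$ of group 0 for each column $(g,t)$. The matrix $G'$ has entries 0 between different groups and $-1$ within a group, with two exceptions:

- The entry in row $(g,t,w)$ and column $(g,t)$ is $-1-\eta$.
- The entry in row $r(g,t)$ and column $(g,t)$ is 2, unless $t=z_g$.

Next choose at random $g^*\in[m]$, a column $u$ of group 0, and $w_g\in[m^2]$. Write $j^*=(g^*,z_{g^*})$ and $r^*=r(g^*,z_{g^*})$, and call the rows $(g,z_g,w_g)$ with $g\ne g^*$ selected. To obtain $G$ from $G'$, put 2 at $(r^*,j^*)$, put $-2$ at $(r^*,u)$, and put $\eta$ in column $u$ of each selected row.

The $m$ rows $r(g^*,t)$ are distinct with probability at least $1-m^2/(2K)\ge17/18$. In that case we verify Lemma 3. The nonzero components of $\lambda$ are

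$$\lambda_u=\frac{m+2}{m+1},\qquad \lambda_{j^*}=\frac{m+3}{2m+2},\qquad \lambda_{(g^*,t)}=\frac1{2m+2}\quad(t\ne z_{g^*}),$$

$$\lambda_{(g,z_g)}=\frac{1+\eta\lambda_u}{1+\eta}>1\quad(g\ne g^*).$$

The components in group $g^*$ sum to 1. Substitution gives $G\lambda=-1$ on the plain row of group $g^*$, on the rows $r(g^*,t)$ and on the selected rows. The remaining rows give less than $-1$:

- The other rows of group 0 give $-\lambda_u$.
- The pointer rows of group $g^*$ give $-1-\eta\lambda_{(g^*,t)}$.
- The other rows of a group $g\notin\{0,g^*\}$ give at most $-\lambda_{(g,z_g)}$.

Put $\theta=\eta(m-1)/(1+\eta)<1/m$ and $\pi=(1+\theta)/(m+1)<1/m$. Let $\mu$ equal $1/(1+\eta)$ on the selected rows, $\pi$ on the rows $r(g^*,t)$, and $1+2\pi$ on the plain row of group $g^*$. Let it vanish elsewhere.

Then $\mu G=-1$ on all columns of group $g^*$, on $u$, and on the columns $(g,z_g)$. The other columns of group 0 give $-m\pi>-1$, and all remaining columns give at least $-1/(1+\eta)$.

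Both supports have $2m$ elements. Let $y$ be a null vector of the submatrix on the supports. The rows $r(g^*,t)$ give $y_{j^*}=y_u$ and $y_{(g^*,t)}=y_u/2$ for $t\ne z_{g^*}$. The plain row then gives $y_u=0$, and the selected rows give $y=0$. So $G$ is regular and its solution determines $g^*$.

Fix the coins so that the algorithm names $g^*$ with probability at least $\frac23\cdot\frac{17}{18}$ over the random $G$. Run it on $G'$ for at most $k$ readings, assuming that no entry is read twice.

A *search* is a reading in a row of group 0 and a column $(g,t)$. It is *early* if fewer than $K/2$ searches were made in that column before it. At least half of the searches in any column are early. A column is *cleared* when its entry 2 is found. Let $Z$ be the number of searches in the columns $(g,z_g)$, $g\in[m]$. We claim that

$$\mathbb EZ\le16k/m. \tag{9}$$

An early search clears its column with conditional probability at most $2/K$, and at most $2k/K$ columns receive a search which is not early. So on average at most $4k/K$ columns are cleared, and at most $8k/(mK)$ groups have more than $m/2$ columns cleared. Each group contributes at most $K$ to $Z$. These groups therefore contribute at most $8k/m$ to $\mathbb EZ$.

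Now consider a group with at least $m/2$ uncleared columns, and let $k_t$ searches have been made in column $(g,t)$. For uncleared $t$, the conditional probability that $z_g=t$ is proportional to the product of $K-k_{t'}$ over the other uncleared $t'$. If $k_t<K/2$, it is at most twice the corresponding probability for any other uncleared column, and hence at most $4/m$.

The groups in which at most $m/2$ columns are ever cleared thus receive on average at most $4k/m$ early searches in their columns $(g,z_g)$. They contribute at most $8k/m$ to $\mathbb EZ$. This proves (9).

The variables $g^*,r^*,u,w_g$ are independent of one another and of $G'$. The run on $G'$ therefore reads an entry in which $G$ differs from $G'$ with probability at most

$$\frac{\mathbb EZ}{mK}+\frac k{K^2}+\frac k{m^2K}\le\frac{18k}{m^2K}.$$

It names $g^*$ with probability at most $1/m\le1/3$. It follows that

$$\frac{18k}{m^2K}\ge\frac{17}{27}-\frac13>\frac14 .$$

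Since $m\ge s/3$ and $K\ge M/4$, the theorem is proved. ∎

## 6. Conclusions

The number of linking variables need not govern the length of a direct exchange. For regular problems with lists of length at most $M$, an expected $O(s^2\log M)$ proposals suffice. For $s\ge3$, $M\ge s^5$ and large $n$, no scheme using unmixed proposals and a number of further bits independent of $n$ does better in order. For matrix games with $s\ge6$ and $M\ge s^4$, the worst-case number of entries is $Ms^2$ up to one logarithmic factor.

Mixing proposals gives a provable saving. In the examples of Section 5.1 the entries are bounded, and all positive weights and slacks are at least $m^{-O(1)}$. Theorem 3 therefore solves them with $O(s\log M)$ mixtures, while unmixed proposals require of the order of $s^2\log M$.

We do not know whether the bound of Theorem 1 can be attained with local computations of polynomial length. It is also open how many messages are needed when only one submodel sends mixtures, as happens in (Nurminski82a) when the other replies with single pieces.
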